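# A Short Proof of Quantized State Feedback Stabilization of Nonlinear Systems under Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a nonlinear plant whose state is sent to the controller over a finite-rate channel under Denial-of-Service (DoS) attacks. The plant has a smooth globally stabilizing feedback, its initial state has a known bound, and it cannot escape to infinity before the first packet arrives. The attacks are limited in frequency and duration so that a positive fraction of the packets gets through. Shi, Feng and Ishii showed that an explicit number of quantization bits then suffices for stabilization. We give a short, self-contained proof of their theorem, with the same controller and the same number of bits. One inequality bounds the elapsed time by the number of received packets. Applied at the first exit from a Lyapunov level set, it shows that no exit occurs. A second Lyapunov function then gives a decay estimate that is uniform over the admissible attacks and initial states.

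## 1 Introduction

This paper deals with feedback loops that are closed over a digital network exposed to cyber attacks. Such a network carries finitely many bits per packet, and a Denial-of-Service (DoS) attacker can block packets at times of its own choosing. The basic question is how many bits are needed to preserve stability.

For nonlinear systems without attacks, this question has been studied by means of dynamic quantizers. Liberzon & Hespanha (2005) assumed input-to-state stability with respect to measurement errors, and De Persis (2006) treated its integral variant. De Persis & Isidori (2004) required only stabilizability by state feedback, with a number of bits that depends on the set of initial states.

A deterministic model of DoS, based on frequency and duration, was introduced by De Persis & Tesi (2015). Within this model, data rates for linear systems were obtained by Wakaiki et al. (2020) and Feng et al. (2021), and local nonlinear results by Kato et al. (2022). Shi et al. (2021) extended the theorem of De Persis & Isidori (2004) to DoS attacks.

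The difficulty in that extension is a circular dependence. The estimation error is controlled only while the state stays in a compact set, and the state stays there only if the error becomes small soon enough. The proof of Shi et al. (2021), which is the only one we know, resolves this forward in time. It imports two bounds on the transmission instants, estimates the error in terms of packets, and converts the estimate into one in terms of time. Three further lemmas confine the state up to an auxiliary time, bound the error at that time, and continue the solution beyond it. Convergence is then taken from a theorem on perturbed systems in Isidori (1999).

In this paper, we prove the same theorem, under the same hypotheses, by arguing backward from a hypothetical exit. The quantization range depends on the attack but not on the state, so it can be bounded first, outside the circle. If the state then left the compact set, it would need a certain time to reach the boundary. In that time so many packets would have arrived that the state would be moving inward. This single contradiction replaces the three lemmas, and an explicit Lyapunov function replaces the perturbation theorem. Besides elementary facts on differential equations, we use only Grönwall's inequality.

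The controller and the constants are those of Shi et al. (2021). The underlying mechanism, bounded growth at first and dissipation later, is also theirs and goes back to De Persis & Isidori (2004). Our contribution is the shorter argument, together with the uniform estimate that it yields.

Section 2 describes the plant and the attacks and proves the counting inequality. Section 3 recalls the controller. Section 4 bounds the estimation error, and Section 5 proves the theorem. Section 6 gives an example, and Section 7 concludes.

## 2 Problem formulation

### 2.1 Notation

We write $|\cdot|$ for the infinity norm and $\mathcal B(d)=\{x\in\mathbb R^n:|x|\le d\}$. The class $\mathcal K_\infty$ consists of the increasing bijections of $[0,\infty)$ onto itself. Signals are right-continuous, a dot denotes the right derivative, and $t^-$ indicates the value just before an update at time $t$.

### 2.2 Nonlinear Systems with Quantized Feedback

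The plant is

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

where $f$ is smooth and $f(0,0)=0$.

**Assumption 1.** There is a smooth feedback $k$ with $k(0)=0$ that globally asymptotically stabilizes the origin. We fix an associated smooth Lyapunov function $V$ and $\alpha_1,\alpha_2,\alpha\in\mathcal K_\infty$ such that

$$\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad \frac{\partial V}{\partial x}f(x,k(x))\le-\alpha(|x|). \tag{2}$$

The encoder tries to send the state at the instants $t_i=i\Delta$, $i=0,1,\dots$, where $\Delta>0$. Packets and acknowledgments are not delayed, so the encoder and the decoder can keep identical variables.

**Assumption 2.** The encoder and the decoder know numbers $0<X_0\le X$ such that $|x(0)|\le X_0$.

The design constants are computed from $X$, while $X_0$ initializes the quantizer. Shi et al. (2021) take $X_0=X$. We allow smaller values in order to state Lyapunov stability.

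### 2.3 Time-constrained Denial-of-Service

The $j$th attack occupies $H_j=\{h_j\}\cup[h_j,h_j+\tau_j)$, where $h_j,\tau_j\ge0$. The attempt at $t_i$ fails exactly when $t_i$ belongs to some $H_j$. Let $\nu(\tau,t)$ be the number of attacks that start in $[\tau,t]$, and let $\Xi(\tau,t)$ be the measure of $[\tau,t]\cap\bigcup_jH_j$. The following constraints are due to De Persis & Tesi (2015).

**Assumption 3 (DoS frequency).** For some $\eta\ge0$ and $\tau_D>0$, we have $\nu(\tau,t)\le\eta+(t-\tau)/\tau_D$ whenever $0\le\tau\le t$.

**Assumption 4 (DoS duration).** For some $\kappa\ge0$ and $T>0$, we have $\Xi(\tau,t)\le\kappa+(t-\tau)/T$ whenever $0\le\tau\le t$.

Throughout, we suppose that $\sigma:=1-1/T-\Delta/\tau_D>0$, and we set

$$\bar z_0=\frac{\kappa+\eta\Delta}{\sigma},\qquad \bar\Delta=\frac{\Delta}{\sigma}.$$

Let $z_0<z_1<\cdots$ be the successful transmission instants, and let $N(t)$ be the number of them in $[0,t]$. The next lemma is all that we need to know about the channel.

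**Lemma 1.** Under Assumptions 3 and 4 with $\sigma>0$,

$$t\le\bar z_0+\bar\Delta N(t)\qquad\text{for all }t\ge0. \tag{3}$$

In particular, infinitely many transmissions succeed, and $z_0\le\bar z_0$.

*Proof.* Take $s\in[0,t]$, and let $t_i\le s<t_i+\Delta$. If the attempt at $t_i$ succeeds, then $s$ lies in one of $N(t)$ intervals $[z_\ell,z_\ell+\Delta)$. Otherwise $t_i\in H_j$ for some $j$ with $h_j\le t$, and $s$ lies in $H_j$ or in $[h_j+\tau_j,h_j+\tau_j+\Delta)$. Adding the lengths gives

$$t\le\Delta N(t)+\Xi(0,t)+\Delta\nu(0,t)\le\Delta N(t)+\kappa+\eta\Delta+(1-\sigma)t,$$

which is (3). The last claim holds because $N(t)=0$ for $t<z_0$. ∎

Prolonging each attack by one period is a device of De Persis & Tesi (2015). Similar counts appear in Feng et al. (2021, Lemma 3) and Kato et al. (2022).

## 3 Quantized State Feedback

We now recall the design of Shi et al. (2021). Let $\phi(t,\xi)$ be the solution of (1) with $u=0$ and initial state $\xi$, and put

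$$\phi_{\max}(t,d)=\max\{|\phi(s,\xi)|:\ 0\le s\le t,\ |\xi|\le d\}.$$

We assume that $\phi_{\max}(\bar z_0,X)$ is finite. This condition and $k(0)=0$ are tacit in Shi et al. (2021), where they are used to define the scheme.

Given $\delta>0$, let

$$l=\alpha_2(\phi_{\max}(\bar z_0,X)),\quad W=\alpha_1^{-1}(l+\delta),\quad O=\alpha_1^{-1}\circ\alpha_2(2W),\quad U=\max_{y\in\mathcal B(O)}|k(y)|.$$

Thus $X\le\phi_{\max}(\bar z_0,X)<W$. By smoothness, there are constants $F\ge0$ and $M>0$ such that

$$|f(x,u)-f(y,u)|\le F|x-y|, \tag{4}$$

$$\frac{\partial V}{\partial x}(x)\,\big[f(x,k(y))-f(x,k(x))\big]\le M|x-y| \tag{5}$$

for all $x\in\mathcal B(W)$, $y\in\mathcal B(O)$ and $|u|\le U$. Any such constants may be used. Shi et al. (2021) write the bracket in (5) as $g(x,y)(x-y)$ and take for $M$ the maximum of the induced norm of $\frac{\partial V}{\partial x}g$, which satisfies (5).

The encoder and the decoder keep an estimate $\bar x$ and a radius $r$, and the input is $u=k(\bar x)$. The quantization region is $\bar x+\mathcal B(r)$, so the range $L$ of Shi et al. (2021) equals $2r$. Each packet has $nR$ bits, where $R$ is a positive integer. The updates are as follows.

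*Case a) Before $z_0$.* Here $\bar x=0$, $u=0$ and $r(t)=\phi_{\max}(t,X_0)$. In particular, $\bar x(z_0^-)=0$ and $r(z_0^-)=\phi_{\max}(z_0,X_0)$, also when $z_0=0$.

*Case b) At each $z_\ell$.* The region is cut into $2^{nR}$ equal cubes. The new estimate is the center of a cube containing $x(z_\ell)$, or of an arbitrary cube if there is none. The new radius is $r(z_\ell)=2^{-R}r(z_\ell^-)$. Hence the error $e=\bar x-x$ satisfies

$$|e(z_\ell^-)|\le r(z_\ell^-)\quad\Longrightarrow\quad|e(z_\ell)|\le r(z_\ell). \tag{6}$$

*Case c) Between $z_\ell$ and $z_{\ell+1}$.* Here $\dot{\bar x}=f(\bar x,k(\bar x))$ and $\dot r=Fr$.

By (2), $V(\bar x)$ does not increase between updates. The closed-loop solution can therefore be continued as long as $x$ remains bounded.

**Definition 1.** The closed-loop system is *asymptotically stable* if all solutions allowed by Assumptions 2–4 exist for $t\ge0$, and $|x(t)|+|\bar x(t)|+r(t)$ tends to zero both as $t\to\infty$ and as $X_0\to0$. Each limit is required to be uniform in the other variable, the initial state and the attack.

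## 4 Asymptotic Estimation with DoS

Define

$$\gamma=We^{F\bar z_0},\qquad\lambda=2^{-R}e^{F\bar\Delta}.$$

The first bit condition of Shi et al. (2021) is

$$R>\max\left\{\frac{F\Delta}{\sigma\ln2},\ \frac{F(\kappa+\eta\Delta)}{\sigma\ln2}\right\}. \tag{7}$$

It says exactly that $\lambda<1$ and $\gamma<2^RW$. Part (i) of the next result makes no assumption on the trajectory. Part (ii) is the usual propagation of the error bound, as in De Persis & Isidori (2004) and Liberzon & Hespanha (2005).

**Proposition 1.** In the setting of Sections 2 and 3, suppose that (7) holds.

(i) For all $t\ge0$,

$$r(t)\le X_0e^{F\bar z_0}\lambda^{N(t)}\le\gamma\lambda^{N(t)}. \tag{8}$$

(ii) If $|x|\le W$ on an interval $[0,t']$, then $|e|\le r$ and $|\bar x|\le O$ on that interval. There, $v(t):=V(x(t))$ satisfies

$$\dot v\le-\alpha\circ\alpha_2^{-1}(v)+Mr. \tag{9}$$

*Proof.* (i) Up to time $\bar z_0$, the unforced solutions from $\mathcal B(X_0)$ remain in $\mathcal B(W)$, where $|f(x,0)|\le F|x|$ by (4). Grönwall's inequality gives $\phi_{\max}(t,X_0)\le X_0e^{Ft}$ for $t\le z_0$. The update rules then give

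$$r(t)\le X_0e^{Ft}2^{-RN(t)}\qquad\text{for all }t\ge0.$$

Bounding $t$ in the exponent by (3) yields (8).

(ii) Up to $z_0^-$, we have $\bar x=0$ and $|e|=|x|\le r$ by the definition of $\phi_{\max}$. Suppose that $z_\ell\le t'$ and $|e(z_\ell^-)|\le r(z_\ell^-)$. By (6) and (8),

$$|e(z_\ell)|\le r(z_\ell)\le2^{-R}\gamma\le W,$$

so $|\bar x(z_\ell)|\le2W$. Until the next update, $V(\bar x)\le\alpha_2(2W)$, and hence $|\bar x|\le O$ and $|u|\le U$. Thus (4) gives $|\dot e|\le F|e|$, while $\dot r=Fr$. By Grönwall's inequality, $|e|\le r$ persists up to $z_{\ell+1}^-$ or $t'$, whichever comes first. Induction on $\ell$ proves the two bounds. Inequality (9) now follows from (2) and (5) with $y=\bar x$. ∎

## 5 Asymptotic Stabilization under DoS

It remains to show that the state never leaves $\mathcal B(W)$ and that it converges. Let

$$K=\max\left\{\frac{\delta\sigma}{M\gamma\Delta}-\frac\kappa\Delta-\eta,\ 1\right\}=\max\left\{\frac{\delta/(M\gamma)-\bar z_0}{\bar\Delta},\ 1\right\}.$$

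For $0<\rho<l+\delta$, the second bit condition of Shi et al. (2021) is

$$R\ge\frac{F\Delta}{\sigma\ln2}+\frac{\ln\big(M\gamma/\alpha\circ\alpha_2^{-1}(\rho)\big)}{K\ln2}. \tag{10}$$

It is equivalent to $M\gamma\lambda^K\le\alpha\circ\alpha_2^{-1}(\rho)$, so it implies

$$M\gamma\lambda^K<\alpha\circ\alpha_2^{-1}(l+\delta). \tag{11}$$

To state the decay estimate, we put

$$\omega=-\frac{\ln\lambda}{\bar\Delta},\qquad c=e^{(F+\omega)\bar z_0},\qquad E_0=\alpha_2(X_0)+\frac{2McX_0}{\omega},$$

$$\mu(s)=\min\left\{\alpha\circ\alpha_2^{-1}(s/2),\ \omega s/4\right\}.$$

Under (7), we have $\omega>0$ and $\mu\in\mathcal K_\infty$. We can now prove Theorem 1 of Shi et al. (2021), with its conclusion in quantitative form.

**Theorem 1.** Consider the plant (1) with the controller of Section 3. Let Assumptions 1–4 hold, with $\sigma>0$ and $\phi_{\max}(\bar z_0,X)<\infty$. Take any $\delta>0$ and $0<\rho<l+\delta$, and let $R$ satisfy (7) and (10). Then every solution exists for all $t\ge0$ and satisfies $V(x)\le l+\delta$, $|\bar x|\le O$ and $|u|\le U$. Moreover,

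$$|e(t)|\le r(t)\le cX_0e^{-\omega t},\qquad\alpha_1(|x(t)|)\le\min\{E_0,\ \mu^{-1}(E_0/t)\}, \tag{12}$$

where the minimum is $E_0$ at $t=0$. In particular, the quantizer never overflows and the closed-loop system is asymptotically stable.

*Proof. Boundedness.* On $[0,z_0]$ the plant is unforced, so $v\le l$ there. Suppose that $v$ exceeds $l+\delta$ at some time, and let $t^*$ be the infimum of such times. Then

$$t^*>z_0,\qquad v(t^*)=l+\delta,\qquad\dot v(t^*)\ge0.$$

On $[0,t^*]$ we have $v\le l+\delta$, hence $|x|\le W$, and Proposition 1 applies.

By (8) and (9), $\dot v\le M\gamma$ on this interval. Since $v$ has risen by at least $\delta$, Lemma 1 gives

$$\frac{\delta}{M\gamma}\le t^*\le\bar z_0+\bar\Delta N(t^*).$$

Together with $N(t^*)\ge1$, this says that $N(t^*)\ge K$. But then (8), (9) and (11) give

$$\dot v(t^*)\le-\alpha\circ\alpha_2^{-1}(l+\delta)+M\gamma\lambda^K<0,$$

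a contradiction. So $v\le l+\delta$ throughout, the solution exists for all time, and Proposition 1(ii) applies on every interval $[0,t']$.

*Convergence.* By (3) and (8), $r(t)\le q(t):=cX_0e^{-\omega t}$, which completes the first part of (12). Set $E=v+2Mq/\omega$, so that $E(0)\le E_0$. From (9),

$$\dot E\le-\alpha\circ\alpha_2^{-1}(v)-Mq\le-\mu(E).$$

The last step holds because one of the two summands of $E$ is at least $E/2$. Hence $E$ is nonincreasing, and

$$t\,\mu(E(t))\le\int_0^t\mu(E(s))\,ds\le E_0.$$

Since $\alpha_1(|x|)\le E$, the second part of (12) follows. Finally, $|\bar x|\le|x|+r$, and $E_0$ decreases to zero with $X_0$. Thus (12) gives both limits in Definition 1. ∎

**Remark 1.** The boundedness step does the work of Lemmas 2–4 of Shi et al. (2021). They distinguish cases according to the length of the confinement interval, the value of $K$, and the position of an auxiliary time among the transmissions. None of these cases arises here, because the smallness of the error is needed at the single instant $t^*$. The two entries in the definition of $K$ are simply two lower bounds on $N(t^*)$.

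**Remark 2.** Adding a term for the quantization range to a Lyapunov function is a known device; see Liberzon (2014) and Kato et al. (2022). We add the envelope $q$ rather than $r$. The sum $E$ then has no jumps and decreases even during attacks.

**Remark 3.** The proofs use the value of $\gamma$ and the conditions (7) and (10) only through

$$\lambda<1,\qquad Xe^{F\bar z_0}\le\gamma\le2^RW,\qquad M\gamma\lambda^K<\alpha\circ\alpha_2^{-1}(l+\delta). \tag{13}$$

Theorem 1 therefore remains true if (7) and (10) are replaced by (13), for any $\gamma$ and with $K$ computed from that $\gamma$. Also, Assumptions 3 and 4 are used only for $\tau=0$, as in Wakaiki et al. (2020) and Kato et al. (2022).

## 6 Example

Consider $\dot x=ax+u$ with $a>0$, $k(x)=-(a+1)x$ and $V(x)=x^2/2$. We may take $\alpha_1(s)=\alpha_2(s)=s^2/2$, $\alpha(s)=s^2$, $F=a$ and $M=(a+1)W$.

To illustrate Remark 3, let $\gamma=Xe^{a\bar z_0}$, which equals $\phi_{\max}(\bar z_0,X)$. Choose $\delta>0$ so that $W=(a+1)\gamma$. Then $M\gamma=W^2=\alpha\circ\alpha_2^{-1}(l+\delta)$, and (13) reduces to

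$$R>\frac{a\Delta}{\sigma\ln2}.$$

This is the bound of Feng et al. (2021) for this linear plant. Unlike (7), it does not involve $\kappa$ or $\eta$.

The example also explains the role of $X_0$ in Definition 1. Let $x(0)=0$, and suppose that no attack occurs. The origin is not the center of any cell, so $|\bar x(0)|=2^{-R}X_0$. Solving the equations on $[0,\Delta]$ gives

$$|x(\Delta)|=2^{-R}X_0\big(e^{a\Delta}-e^{-\Delta}\big).$$

With a fixed initial range, the state thus leaves the origin by a fixed amount. For this quantizer, Lyapunov stability must refer to the initial state and the initial range together.

## 7 Conclusions

We have given a short proof of the stabilization theorem of Shi et al. (2021), under its original assumptions and bit conditions. The proof combines a packet count, a bound on the quantization range that does not involve the state, and one exit-time argument. It also yields a decay estimate that is uniform over the admissible attacks and initial states. The bit conditions are only sufficient, and we have not addressed the smallest data rate for general nonlinear plants.
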